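# Mean Distances Determine Distributions: Distance Covariance on Symmetric Spaces Through Indefinite Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that on every simply connected symmetric space of nonpositive curvature, a distribution is determined by its mean geodesic distances to the points of the space. This covers positive definite matrices with the affine-invariant metric, Siegel spaces, all hyperbolic spaces, and their products. Most of these spaces are not of negative type, so the theory of energy distance and distance covariance does not apply to them. We treat the distance as an indefinite bilinear form on measures and show that this form is nondegenerate. We also answer a question of Lyons (2014): complex hyperbolic spaces have strong negative type, even in infinite dimension. Finally, we give a version of distance covariance that keeps the negative eigenvalues of the centered distance matrix and is consistent on all of these spaces.

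## 1 Introduction

Many datasets come with a curved geometry. Covariance descriptors, diffusion tensors and brain connectomes are positive definite matrices, and hierarchies and graphs are embedded in hyperbolic spaces and their products. In all these cases the geodesic distance has a closed form, while kernels adapted to the geometry can be expensive to evaluate [3]. This makes it natural to ask whether averages of distances suffice to tell distributions apart and to detect dependence.

**Background on Distance Covariance.** Distance covariance [21] is the inner product of two doubly centered distance matrices. For Euclidean data, its population value vanishes exactly under independence. Lyons [14] showed that this property holds in metric spaces exactly when they have *strong negative type*, which means that the energy distance between distinct distributions is positive.

Lyons then proved that real hyperbolic spaces have strong negative type, and asked whether complex hyperbolic spaces do [15]. For most other symmetric spaces there is a more basic obstacle. Positive definite matrices of order at least three are not even of negative type [5]. There the energy distance takes both signs, and it vanishes for some pairs of distinct distributions. This leaves two possibilities: either mean distances lose information, or the information is present and the statistic cancels it.

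**Our Contributions.** We show that the information is always present.

- We answer Lyons' question affirmatively, with a short proof that works in every dimension (Theorem 2).
- Our main result is that mean distances determine every finite signed measure on every simply connected symmetric space of nonpositive curvature (Theorem 3). No moment, density or support condition is needed.
- We define *absolute distance covariance*. It equals distance covariance on spaces of negative type, and it gives a consistent independence test on all the spaces above under first moments (Theorem 4).

## 2 Related Work

**Strong Negative Type.** The property holds for separable Hilbert spaces [14], real hyperbolic spaces [15], and subsets of spheres with at most one antipodal pair [16]. Liu and Xu [13] recently studied it for star-shaped manifolds. Faraut and Harzallah [6] proved that complex hyperbolic spaces have negative type. Results of this kind cannot reach irreducible noncompact symmetric spaces of rank at least two, or the quaternionic and octonionic hyperbolic planes. The isometry groups of those spaces have property (T), which rules out an unbounded invariant metric of negative type [1].

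**Determining Measures from Distances.** Uniqueness theorems for distance potentials are known in various Banach spaces [8]. Koltchinskii [11] showed that geometric ranks determine a distribution on $\mathbb R^n$, and Konen [12] showed that the inversion is local in odd dimensions and nonlocal in even ones. This parity reappears in our proof, with the rank in place of the dimension. Our branch-cut argument is related to the anti-locality of fractional Laplacians [20]. To our knowledge, no such uniqueness theorem was known for an irreducible noncompact symmetric space of higher rank.

**Other Independence Tests.** Consistent tests can also be obtained by replacing the distance with a characteristic positive definite kernel [19]. Our subject is the geodesic distance itself.

## 3 Distance Statistics with Indefinite Forms

Let $(\mathcal X,d)$ be a separable metric space with base point $o$. The *potential* of a finite signed Borel measure $\sigma$ is
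$$U_\sigma(x)=\int\big(d(x,y)-d(o,y)\big)\,d\sigma(y).$$
The integrand is bounded by $d(o,x)$, so no moments are required. When $\sigma$ has a first moment, $U_\sigma$ is its mean distance function up to a constant.

**Definition 1 (Nondegenerate Space).** $\mathcal X$ is *nondegenerate* if $U_\sigma\equiv0$ implies $\sigma=0$.

### 3.1 Negative Type as Semidefiniteness

On signed measures with total mass zero and finite first moment, consider the symmetric bilinear form
$$\mathcal E(\sigma,\tau)=-\iint d(x,y)\,d\sigma(x)\,d\tau(y).$$
The energy distance between $\mu$ and $\nu$ is $\mathcal E(\mu-\nu,\mu-\nu)$. The space has *negative type* if $\mathcal E$ is positive semidefinite, and *strong negative type* if $\mathcal E$ is positive definite.

Note that $U_\sigma(x)=-\mathcal E(\sigma,\delta_x-\delta_o)$. By Cauchy–Schwarz, a nondegenerate space of negative type therefore has strong negative type. An indefinite form always has nonzero vectors with $\mathcal E(\sigma,\sigma)=0$, but it can still be nondegenerate. So nondegeneracy is the version of Lyons' question that makes sense for every signature.

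### 3.2 Absolute Distance Covariance

Let $C_n=I-\frac1n\mathbf 1\mathbf 1^T$. A doubly centered dissimilarity matrix with eigendecomposition $U\Lambda U^T$ is the Gram matrix of the coordinates $|\Lambda|^{1/2}U^T$ under a diagonal form with entries $\pm1$ [7, 18, 4]. We keep the coordinates of both signs and use their Euclidean Gram matrix, $|U\Lambda U^T|:=U|\Lambda|U^T$.

A nondegenerate indefinite form can become degenerate on a subspace, such as the measures carried by the support of the data. We therefore add landmarks drawn from a distribution with full support.

> **Algorithm 1: Absolute Distance Covariance**
>
> **Input:** pairs $(X_i,Y_i)_{i\le n}$ in $\mathcal X\times\mathcal Y$; landmark distributions $\pi_{\mathcal X},\pi_{\mathcal Y}$.
> **Output:** a statistic $T_n$ and a p-value $p_n$.
>
> 1. Draw $Z_1,\dots,Z_n$ independently from $\pi_{\mathcal X}$. Let $D$ be the distance matrix of $(X_1,\dots,X_n,Z_1,\dots,Z_n)$.
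> 2. Let $A'$ be the upper left $n\times n$ block of $|-C_{2n}DC_{2n}|$, and set $A=C_nA'C_n$.
> 3. Construct $B$ from the $Y_i$ in the same way, with independent landmarks from $\pi_{\mathcal Y}$.
> 4. Return $T_n=\operatorname{tr}(AB)/n^2$, and the fraction $p_n$ of permutation matrices $\Pi$ with $\operatorname{tr}(A\Pi B\Pi^T)\ge\operatorname{tr}(AB)$.

If $\mathcal X$ has negative type, then $-C_{2n}DC_{2n}$ is positive semidefinite and $A=-C_n\big(d(X_i,X_j)\big)C_n$. So if both spaces have negative type, the landmarks drop out and $T_n$ is the usual squared sample distance covariance.

## 4 Theoretical Results

### 4.1 Complex Hyperbolic Space

Complex hyperbolic space is the open unit ball of a separable complex Hilbert space, with the metric
$$\cosh^2 d(z,w)=\frac{|1-\langle z,w\rangle|^2}{(1-|z|^2)(1-|w|^2)}.$$

**Theorem 2.** *Complex hyperbolic space of any finite or countably infinite dimension has strong negative type. More precisely, every nonzero signed measure $\sigma$ with mass zero and finite first moment satisfies*
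$$\mathcal E(\sigma,\sigma)\ \ge\ \frac14\iint\frac{d\sigma(z)\,d\sigma(w)}{\cosh^2d(z,w)}\ >\ 0 .$$

The proof is in Appendix A.

### 4.2 All Nonpositively Curved Symmetric Spaces

**Theorem 3.** *Every simply connected Riemannian symmetric space of nonpositive curvature and positive dimension is nondegenerate.*

The proof, in Appendix B, depends on the parity of the rank $R$. On a maximal flat, the distance has Fourier transform proportional to $|\beta|^{-R-1}$.

When $R$ is even, this transform is branched. Sending $x$ to infinity, we show that a vanishing potential forces the jump across the branch cut to vanish. The jump determines the measure.

When $R$ is odd, there is no branch cut on the flat. We recover one by going to infinity along a wall of the Weyl chamber, provided the associated rank-one space has even dimension. If there is no such wall, a differential operator turns the distance kernel into a local operator.

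### 4.3 Consistency of the Test

**Theorem 4.** *Let $\mathcal X,\mathcal Y$ be nondegenerate separable metric spaces, and let the landmark distributions have full support and finite first moments. Let $(X_i,Y_i)$ be i.i.d. copies of a pair $(X,Y)$ whose marginals have finite first moments. Then:*

1. *$T_n$ converges almost surely to a constant $T\in[0,\infty)$, and $T=0$ if and only if $X$ and $Y$ are independent.*
2. *Under independence, $\mathbb P(p_n\le\alpha)\le\alpha$ for all $n$ and $\alpha\in[0,1]$. Otherwise $p_n\to0$ almost surely.*

The proof is in Appendix C.

## 5 Beyond Independence Testing

Theorem 3 also extends Koltchinskii's theorem [11], and it shows that linear models in distance features [18] are universal approximators.

**Corollary 5.** *Let $\mathcal X$ be as in Theorem 3, and let $\mu$ be a probability measure on it.*

1. *The geometric rank field $x\mapsto\int_{y\ne x}\operatorname{grad}_xd(x,y)\,d\mu(y)$ determines $\mu$.*
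2. *The functions $d(x,\cdot)-d(o,\cdot)$, $x\in\mathcal X$, span a dense subspace of $L^p(\mu)$ for $1\le p<\infty$.*

*Proof.* The rank field is almost everywhere the gradient of the Lipschitz function $U_\mu$, and $U_\mu(o)=0$. This gives (1). If $f\in L^{p'}(\mu)$ annihilates the functions in (2), then $U_{f\mu}\equiv0$, so $f=0$. ∎

## 6 Discussion and Conclusion

On nonpositively curved symmetric spaces, any failure of distance covariance comes from cancellation between eigenvalues of opposite signs. The mean distances themselves lose nothing.

The curvature assumption cannot simply be dropped: on a round sphere, all antipodally symmetric distributions have the same potential. Our proof uses the isometry group and does not cover general Cartan–Hadamard manifolds. It is also qualitative, because it relies on analytic continuation. Separation rates for Algorithm 1, and the best choice of landmarks, are left open.

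## Appendix A: Proof for Complex Hyperbolic Space

*Proof of Theorem 2.* Put $x=\cosh^{-2}d\in(0,1]$. Then $d-\log(2\cosh d)=\log\frac{1+\sqrt{1-x}}2$, and the Taylor series of the right side gives
$$-d=-\log(2\cosh d)+\sum_{j\ge1}c_j\cosh^{-2j}d,\qquad c_j=\frac1{2j\,4^j}\binom{2j}j .$$
Here $c_1=1/4$ and $\sum_jc_j=\log2$, so we may integrate term by term against $\sigma\otimes\sigma$.

The term $-\log(2\cosh d)$ equals $-\log|1-\langle z,w\rangle|$ plus integrable functions of one variable. The latter contribute nothing, since $\sigma$ has mass zero. For $0<t<1$,
$$-\iint\log|1-t\langle z,w\rangle|\,d\sigma\,d\sigma=\sum_{l\ge1}\frac{t^l}l\Big\|\int z^{\otimes l}\,d\sigma\Big\|^2\ge0 .$$
Since $e^{-2d(0,z)}\le1-|z|\le|1-t\langle z,w\rangle|\le2$, dominated convergence extends the inequality to $t=1$.

Next, expand $|1-\langle z,w\rangle|^{-2}$ as a double geometric series:
$$\iint\cosh^{-2}d\ d\sigma\,d\sigma=\sum_{l,l'\ge0}\Big\|\int(1-|z|^2)\,z^{\otimes l}\otimes\bar z^{\otimes l'}\,d\sigma\Big\|^2 .$$
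The interchange is valid because $(1-|z|^2)(1-|w|^2)\le(1-|z||w|)^2$. If the sum vanished, all coordinate moments of $(1-|z|^2)\sigma$ would vanish. Its finite-dimensional marginals have bounded support, so they would vanish too, giving $\sigma=0$. Hence the sum is positive.

The same expansion shows that $\cosh^{-2}d$ is a bounded positive definite kernel. So are its powers, and the terms with $j\ge2$ are nonnegative. ∎

## Appendix B: Proof of Nondegeneracy

### B.1 Standard Facts

Write $\mathcal X=\mathbb R^\ell\times S$, where $S=G/K$ is of noncompact type or a point. Here $G$ is the identity component of the isometry group, and $K$ is the compact connected stabilizer of $o$.

Let $\mathfrak a$ be the tangent space of a maximal flat of $S$, identified with its dual. Let $W$ be the Weyl group, $m_\alpha$ the root multiplicities, and $\rho=\frac12\sum_{\alpha>0}m_\alpha\alpha$. The rank of $\mathcal X$ is $R=\ell+\dim\mathfrak a$.

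The Iwasawa decomposition $y=n\exp(H(y))o$ defines $H(y)\in\mathfrak a$. The spherical functions are
$$\varphi_\lambda(y)=\int_Ke^{\langle\rho+i\lambda,H(ky)\rangle}\,dk .$$
*Radial* means $K$-invariant. For a function $h$ on $[0,\infty)$ and a compactly supported measure or function $\psi$, put $h*\psi(y)=\int h(d(x,y))\,d\psi(x)$.

Facts (S1)–(S4) are standard [9, Ch. II and IV].

**(S1)** Let $\Omega=\rho+\operatorname{conv}(W\rho)$. Then $\int_Ke^{\langle z,H(ky)\rangle}dk\le1$ for all $z\in\Omega$ and $y\in S$. The set $\Omega$ contains every sufficiently small dominant vector $z$. Indeed, $\rho-z$ is then dominant and $z$ is a nonnegative combination of simple roots, so $\rho-z\in\operatorname{conv}(W\rho)=-\operatorname{conv}(W\rho)$.

**(S2)** For a finite radial complex measure $\sigma$, the transform
$$\hat\sigma(\lambda)=\int\varphi_\lambda\,d\sigma=\int e^{\langle\rho+i\lambda,H\rangle}\,d\sigma$$
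is real analytic on $\mathfrak a$, determines $\sigma$, and turns convolutions into products. Hence the convolution of two nonzero finite radial measures is nonzero.

**(S3)** The volume density in polar coordinates is proportional to $J(v)=\prod_{\alpha>0}|\sinh\langle\alpha,v\rangle|^{m_\alpha}$. For $\lambda\in\mathfrak a$ we have $|\varphi_\lambda|\le\varphi_0\le1$, and $J(v)\varphi_0(e^vo)\le C(1+|v|)^Ce^{|\rho||v|}$. If $h(d(o,\cdot))\varphi_0$ is integrable, then $h*\varphi_\lambda=(h*\varphi_\lambda)(o)\,\varphi_\lambda$.

**(S4)** Every $W$-invariant polynomial $\gamma$ is the symbol of an invariant differential operator $E$, meaning that $E\varphi_\lambda=\gamma(\lambda)\varphi_\lambda$. Every radial $f\in C_c^\infty(S)$ can be written $f=\int_{\mathfrak a}\tilde f(\lambda)\varphi_\lambda\,\mathrm{pl}(\lambda)\,d\lambda$. Here $\mathrm{pl}$ is the Plancherel density, and $\tilde f$ is $W$-invariant with Euclidean Fourier transform in $C_c^\infty(\mathfrak a)$.

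**(S5)** (Ólafsson and Pasquale [17].) If all multiplicities are even, then $\mathrm{pl}$ is a polynomial, and there are finitely many $\Lambda\in\mathfrak a$ and polynomials $p_\Lambda$ such that
$$J(v)\,\mathrm{pl}(\lambda)\,\varphi_\lambda(e^vo)=\sum_\Lambda e^{\langle\Lambda,v\rangle}p_\Lambda(\partial_v)\sum_{w\in W}e^{i\langle w\lambda,v\rangle}.$$

Each simple root $\alpha$ determines a totally geodesic rank-one subspace of dimension $m_\alpha+m_{2\alpha}+1$. We call $\alpha$ *odd* if $m_\alpha+m_{2\alpha}$ is odd. The only odd-dimensional rank-one spaces are real hyperbolic, and every indivisible root is conjugate to a simple root. So if no simple root is odd, all multiplicities are even.

### B.2 Removing the Flat Factor

For $\nu>0$ and $\operatorname{Re}u>0$, define the Matérn function
$$F_\nu(u,r)=\int_0^\infty\tau^{\nu-1}e^{-u\tau-r^2/4\tau}\,d\tau .$$
Gaussian integration gives
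$$\int_{\mathbb R^j}e^{i\langle\beta,v\rangle}F_\nu\big(u,\sqrt{r^2+|v|^2}\big)\,dv=(4\pi)^{j/2}F_{\nu+j/2}\big(u+\langle\beta,\beta\rangle,r\big).\tag{1}$$
For $u>0$ this also holds for complex $\beta$ with $|\operatorname{Im}\beta|^2<u$, with the inner product extended bilinearly.

We also set
$$F_{1/2}(0,r):=\int_0^\infty\tau^{-1/2}\big(e^{-r^2/4\tau}-1\big)\,d\tau=-\sqrt\pi\,r .$$
With this convention, (1) holds for $(\nu,u)=(\frac12,0)$ as an identity of distributions on $\{\beta\ne0\}$, because the term $-1$ contributes only at $\beta=0$.

Differentiating $F_{1/2}(\eta^2,r)=\sqrt\pi e^{-\eta r}/\eta$ in $\eta^2$ shows that, for integers $m\ge0$,
$$g_\eta(r):=\eta^{2m+2}F_{m+1/2}(\eta^2,r)=\eta\,Q_m(\eta r)\,e^{-\eta r},\tag{2}$$
where $Q_m$ is a polynomial of degree $m$ with $Q_m(0)\ne0$. The right side defines $g_\eta$ for all $\eta\in\mathbb C$.

**Proposition 6.** *Suppose that either $\ell=\xi=0$, or $\ell\ge1$ and $\xi>0$. Let $M=F_{(\ell+1)/2}(\xi^2,\cdot)$. Let $\sigma$ be a finite complex measure on $S$ such that*
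$$\int M*\psi\ d\sigma=0\tag{3}$$
*for all compactly supported finite measures $\psi$, restricted to those of mass zero when $\xi=0$. Then $\sigma=0$.*

*Proof of Theorem 3 from Proposition 6.* Suppose $U_\mu\equiv0$. If $\ell=0$, then $\mu$ satisfies (3).

If $\ell\ge1$, let $\sigma_\beta$ be the image on $S$ of $e^{i\langle\beta,v\rangle}d\mu(v,y)$. Fix $x\in S$, and integrate $U_\mu(\cdot,x)$ against a Schwartz function on $\mathbb R^\ell$ whose Fourier transform has compact support avoiding $0$. By (1), Fubini's theorem and continuity in $\beta$,
$$\int F_{(\ell+1)/2}\big(|\beta|^2,d(x,y)\big)\,d\sigma_\beta(y)=0\qquad(\beta\ne0).$$
So $\sigma_\beta=0$ for all $\beta\ne0$, and hence $\mu=0$. ∎

The rest of this appendix proves Proposition 6. It is immediate if $S$ is a point.

Otherwise, we may assume that $\sigma$ is radial. Indeed, if $\sigma\ne0$, then some translate of $\sigma$ has nonzero integral against a radial bump function. The $K$-average of that translate is nonzero and still satisfies (3).

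Applying (3) to the translates of a function $\psi$ and using (S2) gives a criterion.

**(∗)** If $M*\psi$ is nonzero and integrable for some radial $\psi\in C_c^\infty(S)$ with $\int\psi=0$, then $\sigma=0$.

When $\xi>0$, the function $M$ is positive and decreasing, and $M(r)+|M'(r)|\le C_{\xi'}e^{-\xi'r}$ for every $\xi'<\xi$.

### B.3 Even-Dimensional Spaces of Rank One

Let $S_1$ be a noncompact rank-one space of even dimension $p$. At most one such space occurs in each case below, so we may rescale $\mathcal X$ to make its radial Laplacian
$$\mathcal L=\partial_r^2+\big((p-1)\coth r+q\tanh r\big)\partial_r,\qquad q\in\{0,1,3,7\}.$$
Fix $m\ge0$. Put $e(z)=z^2-(p-1+q)z$ and
$$P_\eta(x)=\prod_{l=0}^{p+q}\big(x-e(\eta+2l)\big)^{m+1}.$$

**Lemma 7.** *Let $\chi\in C_c^\infty(S_1)$ be radial and nonzero.*

1. *There is a constant $C$ such that, for $0\le j\le m$ and $\operatorname{Re}\eta\ge0$,*
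$$\big|(r^je^{-\eta r})*P_\eta(\Delta)\chi\,(y)\big|\le C(1+|\eta|)^Ce^{-(p+q)d(o,y)} .$$
2. *Let $h$ be a nonconstant finite linear combination of such functions $r^je^{-\eta r}$. Let $P$ be a nonzero polynomial divisible by $P_\eta$ for each $\eta$ occurring in $h$. Then $h*P(\Delta)\chi$ is integrable and nonzero.*

*Proof.* (1) Let $\mathcal F_l$ consist of the functions
$$e^{-(\eta+2l)r}\sum_{j\le m}r^jf_j(e^{-2r},\eta),$$
where each $f_j$ is a polynomial in $\eta$ whose coefficients are holomorphic in the unit disc. The operator $\mathcal L$ preserves $\mathcal F_l$. Modulo $\mathcal F_{l+1}$ it acts as $\partial_r^2+(p-1+q)\partial_r$, so $\mathcal L-e(\eta+2l)$ lowers the degree in $r$. Therefore $P_\eta(\mathcal L)$ maps $\mathcal F_0$ into $\mathcal F_{p+q+1}$.

For $y$ at distance at least $1$ from the support of $\chi$, moving $P_\eta(\Delta)$ onto the kernel gives the bound. For the remaining $y$, the bound is immediate.

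(2) Integrability follows from (1), because the volume density is $O(e^{(p-1+q)r})$.

We claim that $P(\mathcal L)h\not\equiv0$. The entire function $h$ cannot be even about both $0$ and $i\pi$. If it were, it would be $2\pi i$-periodic, hence a combination of the functions $e^{-lr}$ with integers $l\ge0$, and evenness would make it constant.

So choose $r_0\in\{0,i\pi\}$ about which $h$ has a nonzero odd part, and put $x=r-r_0$. The operator $\mathcal L$ preserves parity in $x$, and
$$\mathcal Lx^j=j(j+p-2)x^{j-2}+\text{higher powers}.$$
Since $p$ is even, the coefficient is nonzero for every odd integer $j$, positive or negative. Hence the leading term of $P$, applied to the lowest odd term of $h$, produces a Laurent term that nothing cancels. The meromorphic function $P(\mathcal L)h$ is thus nonzero, and it cannot vanish on all of $(0,\infty)$.

It follows that $h*P(\Delta)\chi'\ne0$ for some radial bump function $\chi'$. By (S2), its convolution with $\chi$ is nonzero. That convolution equals $(h*P(\Delta)\chi)*\chi'$, which proves the claim for $\chi$. ∎

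### B.4 The Potential Near Infinity

Let $I$ be empty or consist of one simple root $\alpha$. Let $\mathfrak a_I=I^\perp$, and let $\rho_I$ be the orthogonal projection of $\rho$ onto $\mathfrak a_I$. Assume $\rho_I\ne0$, and put $\theta=\rho_I/|\rho_I|$. Distinct simple roots have nonpositive inner products, so $\theta$ is strictly positive on the simple roots outside $I$.

We use the horospherical decomposition [2, §I.1]. There is a totally geodesic Riemannian product $Z=S_I\times\mathfrak a_I\subset S$, where $S_I$ is a point or the rank-one space of $\alpha$. It is the orbit of $o$ under the centralizer of $\theta$, and $\exp(t\theta)$ acts on it by translation.

Let $N_I$ be the group whose Lie algebra is the sum of the positive eigenspaces of $\operatorname{ad}\theta$. Every $y\in S$ is uniquely $n(y)\pi(y)$ with $n(y)\in N_I$ and $\pi(y)\in Z$. Moreover $H(y)=H(\pi y)$. We write
$$\pi(y)=(y',\,s\theta+b),\qquad b\in\mathfrak a_I\cap\theta^\perp .$$
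The function $-s$ is a Busemann function, so $s$ is 1-Lipschitz on $S$. The centralizer of $\mathfrak a_I$ in $K$ commutes with $\pi$, fixes $s$ and $b$, and is transitive on the spheres of $S_I$ about $o$.

The vector $2\rho_I$ equals $2\rho$ or $\rho+w_\alpha\rho$, where $w_\alpha$ is the reflection in $\alpha$. So it lies in $\Omega$. Since $|\sigma|$ is radial, (S1) gives
$$\int e^{\zeta s}\,d|\sigma|\le\|\sigma\|\qquad(0\le\zeta\le2|\rho_I|).\tag{4}$$

**Lemma 8.** *There is $\varepsilon_0\in(0,1]$ with $\int\|\operatorname{Ad}n(y)\|^{\varepsilon_0}\,d|\sigma|(y)<\infty$.*

*Proof.* It suffices to bound $\int_K\|\operatorname{Ad}n(ky)\|^{\varepsilon_0}dk$ uniformly in $y$.

Give the Lie algebra of $G$ the inner product defined by the Killing form and the Cartan involution. Then $\operatorname{Ad}K$ is orthogonal, and $\operatorname{Ad}G$ is closed under transposition. Choose an orthonormal eigenbasis of $\operatorname{ad}\theta$, grouped in blocks by decreasing eigenvalue. For $y=go$, put $\Sigma(y)=\operatorname{Ad}(g)\operatorname{Ad}(g)^T$. Then
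$$\Sigma(y)=\operatorname{Ad}(n(y))\,\Sigma(\pi y)\,\operatorname{Ad}(n(y))^T,$$
where $\Sigma(\pi y)$ is block diagonal and $\operatorname{Ad}n(y)$ is block upper unitriangular.

By Cramer's rule, every entry of $\operatorname{Ad}n(y)$ above the block diagonal has the form
$$\pm\,\frac{\langle\Sigma(y)e_{\mathcal J},e_{\mathcal J'}\rangle}{\langle\Sigma(y)e_{\mathcal J},e_{\mathcal J}\rangle}.$$
Here $\mathcal J$ indexes a final segment of blocks, $|\mathcal J'|=|\mathcal J|$, $e_{\mathcal J}$ is the wedge of the corresponding basis vectors, and $\Sigma(y)$ acts on the exterior power.

Let $\mathcal V$ be the span of $Ge_{\mathcal J}$. The line through $e_{\mathcal J}$ is preserved by the opposite parabolic subgroup $P^-$, and $G=KP^-$. So $Ke_{\mathcal J}$ spans $\mathcal V$.

At the point $ky$, the numerator is at most $\|\Sigma(y)|_{\mathcal V}\|$ in absolute value. The denominator is
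$$f_y(k)=\langle\Sigma(y)k^{-1}e_{\mathcal J},k^{-1}e_{\mathcal J}\rangle .$$
Since $\Sigma(y)$ is positive definite and $Ke_{\mathcal J}$ spans $\mathcal V$, we have $\|\Sigma(y)|_{\mathcal V}\|\le C\max_Kf_y$, with $C$ independent of $y$. The entry is therefore at most $C\max_Kf_y/f_y(k)$ in absolute value.

The functions $f_y$ lie in a fixed finite-dimensional space of real analytic functions on the connected compact manifold $K$. In such a space there are $C,c>0$ with
$$\operatorname{vol}\{|f|\le\delta\max|f|\}\le C\delta^c\qquad\text{for all }f\ne0.$$
To see this, normalize $\max|f|=1$. Near each pair $(f,k)$, some iterated directional derivative, possibly of order zero, is bounded away from zero. Apply the one-dimensional van der Corput sublevel estimate on a finite subcover of the compact set of such pairs.

Any $\varepsilon_0$ smaller than the finitely many exponents $c$ now works. ∎

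**Lemma 9.** *Suppose $\xi<2|\rho_I|$. There is $c>0$ such that, for $x\in Z$, $x_t=\exp(t\theta)x$ and $t\ge0$,*
$$\int\big|M(d(x_t,y))-M(d(x_t,\pi y))\big|\,d|\sigma|(y)\le C_xe^{-(\xi+c)t}.$$
*The rate $c$ does not depend on $x$, and $C_x$ is locally bounded.*

*Proof.* Let $n=n(y)$ and $n_t=\exp(-t\theta)\,n\exp(t\theta)$. The block triangular form gives $\|\operatorname{Ad}n_t-\mathrm{Id}\|\le Ce^{-c_0t}\|\operatorname{Ad}n\|$ for some $c_0>0$. Also $d(go,o)\le C\log\|\operatorname{Ad}g\|$ for all $g\in G$, in the operator norm. So for $0<\varepsilon\le1$,
$$|d(x_t,y)-d(x_t,\pi y)|\le d(n_tx,x)\le C\log\big(1+C_xe^{-c_0t}\|\operatorname{Ad}n\|\big)\le C_{x,\varepsilon}\,e^{-c_0\varepsilon t}\|\operatorname{Ad}n\|^\varepsilon .$$
If $\xi=0$, take $\varepsilon=\varepsilon_0$ and apply Lemma 8.

Suppose $\xi>0$. Both distances are at least $t+s(x)-s(y)$. So for $0<\xi'<\xi$, the integral in the lemma is at most
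$$C_xe^{-(\xi'+c_0\varepsilon)t}\int e^{\xi's}\|\operatorname{Ad}n\|^\varepsilon\,d|\sigma| .$$
Put $a=2|\rho_I|/\xi>1$ and $\varepsilon=\varepsilon_0(1-1/a)$. The last integral is finite by Hölder's inequality with exponent $a$, together with (4) and Lemma 8. Now choose $\xi'>\xi-c_0\varepsilon/2$. ∎

### B.5 The Jump Across the Branch Cut

**Lemma 10.** *Let $I$ be empty or consist of one odd simple root. If $\ell+\dim\mathfrak a_I=2m$ is even and $\xi<2|\rho_I|$, then $\sigma=0$.*

*Proof.* **Step 1: a test function.** If $S_I$ has rank one, fix a nonzero radial $\chi_1\in C_c^\infty(S_I)$. Put $P(x,\eta^2)=P_\eta(x)P_{-\eta}(x)$, which is a polynomial in $x$ and $\eta^2$. Let
$$V_\eta=g_\eta*P(\Delta_{S_I},\eta^2)\chi_1,$$
viewed as a function of the distance from $o$. If $S_I$ is a point, put $P=1$, $\chi_1=1$ and $V_\eta=g_\eta(0)=\eta Q_m(0)$.

By (2) and Lemma 7, in both cases:

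- (a) $V_\eta(r)$ is entire in $\eta$, and $|V_\eta(r)|\le C(1+|\eta|)^C$ for $\operatorname{Re}\eta\ge0$, uniformly in $r$.
- (b) For $\omega>0$, the function $V_{-i\omega}-V_{i\omega}$ is nonzero and integrable on $S_I$.

Fix a nonnegative, nonzero $\chi_2\in C_c^\infty(\mathfrak a_I)$. With $\square=\xi^2-\Delta_{\mathfrak a_I}$, define
$$\psi=\square^{m+1}P(\Delta_{S_I},\square)(\chi_1\otimes\chi_2).$$
We regard $\psi$ as a measure on $Z\subset S$. It has mass zero when $\xi=0$.

Fix $x'\in S_I$ and $b_0\in\mathfrak a_I\cap\theta^\perp$, and let $\psi_t$ be the translate of $\psi$ to $(x',t\theta+b_0)$. By (3) and Lemma 9,
$$f(t):=\int(M*\psi_t)(\pi y)\,d\sigma(y)=O\big(e^{-(\xi+c)t}\big)\qquad(t\to+\infty).\tag{5}$$

**Step 2: a contour integral.** By (1) and (2), the Fourier transform on $\mathfrak a_I$ of $\square^{m+1}M(\sqrt{r^2+|v|^2})$ is a fixed nonzero multiple of $g_\eta(r)$, with $\eta=\sqrt{\xi^2+|\beta|^2}$. When $\xi=0$, no extra term appears at $\beta=0$. In that case the function is $O(|v|^{-2m-1})$ at infinity in dimension $2m$, so its transform is continuous.

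Write $i\beta=z\theta+i\kappa$ with $\kappa\in\mathfrak a_I\cap\theta^\perp$. Fourier inversion gives, up to a nonzero constant,
$$f(t)=\int_{i\mathbb R}e^{-zt}\,\Gamma(z)\,dz,$$
where
$$\Gamma(z)=\iint e^{zs+i\langle\kappa,b-b_0\rangle}\,\Xi(z,\kappa)\,V_{\sqrt{\xi^2+|\kappa|^2-z^2}}\big(d(x',y')\big)\,d\kappa\,d\sigma(y)$$
and $\Xi(z,\kappa)=\int\chi_2(v)e^{-\langle z\theta+i\kappa,v\rangle}dv$. The square root is the principal one. The $\kappa$ integral is absent if $\dim\mathfrak a_I=1$.

The function $\Xi$ decreases rapidly in $(\operatorname{Im}z,\kappa)$. By (a) and (4), $\Gamma$ is therefore holomorphic in the two half-strips
$$\{0<\operatorname{Re}z<2|\rho_I|,\ \pm\operatorname{Im}z>0\}.$$
It extends continuously to the closure of each, and it decreases rapidly in $\operatorname{Im}z$. Let $\Gamma_\pm$ be its two boundary values on the real axis.

**Step 3: the jump vanishes.** Fix $\zeta_1$ with $\xi<\zeta_1<\min(\xi+c,2|\rho_I|)$. Move both halves of the contour to $\operatorname{Re}z=\zeta_1$. This gives
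$$f(t)=\int_0^{\zeta_1}e^{-\zeta t}(\Gamma_+-\Gamma_-)(\zeta)\,d\zeta+O(e^{-\zeta_1t}).$$
By (5), the entire function
$$t\mapsto\int_0^{\zeta_1}e^{(\zeta_1-\zeta)t}(\Gamma_+-\Gamma_-)(\zeta)\,d\zeta$$
is bounded on the positive real axis. It has exponential type and is bounded on $\operatorname{Re}t\le0$. The Phragmén–Lindelöf principle on the two remaining quadrants makes it bounded, hence constant. It tends to $0$ as $t\to-\infty$, so it vanishes identically.

Thus $\Gamma_+=\Gamma_-$ on $[0,\zeta_1]$, for every $x'$ and $b_0$.

**Step 4: the jump determines $\sigma$.** The two boundary values of the square root differ only where $\omega^2:=\zeta^2-\xi^2-|\kappa|^2$ is positive. There they equal $\mp i\omega$. Uniqueness of the Fourier transform in $b_0$ gives
$$\int e^{\zeta s+i\langle\kappa,b\rangle}\,(V_{-i\omega}-V_{i\omega})\big(d(x',y')\big)\,d\sigma(y)=0\qquad\text{for all }x'\in S_I .$$
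This holds on the set of $(\zeta,\kappa)$ with $\xi<\zeta<\zeta_1$, $\omega>0$ and $\Xi(\zeta,\kappa)\ne0$. That set is open, and it is nonempty because $\Xi(\zeta,0)>0$.

The image of $e^{\zeta s+i\langle\kappa,b\rangle}\sigma$ on $S_I$ is a finite radial measure. By (b) and (S2), it is zero. So for every bounded Borel function $\phi$ on $S_I$, the function
$$L_\phi(\mathbf z)=\int\phi(y')\,e^{\langle\mathbf z,\,s\theta+b\rangle}\,d\sigma(y)$$
vanishes at $\mathbf z=\zeta\theta+i\kappa$ for all these $(\zeta,\kappa)$.

Let $\Omega_I$ be the interior of $\Omega\cap\mathfrak a_I$ in $\mathfrak a_I$. By (S1), $L_\phi$ is holomorphic on the tube $\Omega_I+i\mathfrak a_I$. Vectors of $\mathfrak a_I$ close to $\theta$ are dominant, so $\Omega_I$ contains the small positive multiples of $\theta$. Since $2\rho_I\in\Omega$, convexity gives $\zeta\theta\in\Omega_I$ for $0<\zeta<2|\rho_I|$.

Hence $L_\phi$ vanishes on a nonempty open piece of the real form $\mathbb R\theta\oplus i(\mathfrak a_I\cap\theta^\perp)$ inside the connected tube. It therefore vanishes on the whole tube. By Fourier uniqueness, $\pi_*\sigma=0$. Since $H=H\circ\pi$, we get $\hat\sigma=0$, and so $\sigma=0$. ∎

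### B.6 The Remaining Cases

**Lemma 11.** *If $\xi>|\rho|$, then $\sigma=0$.*

*Proof.* By (S3), we may integrate the identity $\int M(d(x,y))\,d\sigma(y)=0$ against $\varphi_\lambda(x)\,dx$. This gives $(M*\varphi_\lambda)(o)\,\hat\sigma(\lambda)=0$. The first factor is continuous in $\lambda$ and positive at $0$. So $\hat\sigma$ vanishes near $0$, and (S2) applies. ∎

**Lemma 12.** *If $R$ is odd and all multiplicities are even, then $\sigma=0$.*

*Proof.* Put $j=(R+1)/2$. On $\mathfrak a$, the distribution $(\xi^2-\Delta)^jM(|v|)$ is a multiple of $\delta_0$. This follows from (1) when $\xi>0$. When $\xi=0$, it is the classical fact that $|v|$ is a multiple of a fundamental solution of $\Delta^{(R+1)/2}$ in odd dimension $R$.

With the vectors $\Lambda$ of (S5), let $E$ be the invariant operator with symbol
$$\gamma(\lambda)=(|\lambda|^2+|\rho|^2)\,\mathrm{pl}(\lambda)\prod_{\Lambda}\prod_{w\in W}\big(\xi^2-\langle i\lambda+w\Lambda,\,i\lambda+w\Lambda\rangle\big)^j .$$
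The first factor is the symbol of $-\Delta_S$, so $\int Ef=0$ for every test function $f$.

For radial $f$, put $f^\flat(v)=\int\tilde f(\lambda)e^{i\langle\lambda,v\rangle}d\lambda$, which lies in $C_c^\infty(\mathfrak a)$. By (S3)–(S5), up to a constant factor,
$$(M*Ef)(o)=\sum_\Lambda\int_{\mathfrak a}M(|v|)\,e^{\langle\Lambda,v\rangle}\,p_\Lambda(\partial)\,\gamma(-i\partial)f^\flat(v)\,dv .$$
In the term indexed by $\Lambda$, use the operator identity
$$e^{\langle\Lambda,v\rangle}\big(\xi^2-\langle\partial+\Lambda,\partial+\Lambda\rangle\big)^j=(\xi^2-\Delta)^je^{\langle\Lambda,v\rangle}$$
and move $(\xi^2-\Delta)^j$ onto $M$. The term becomes a constant-coefficient differential operator applied to $\mathrm{pl}(-i\partial)f^\flat$ and evaluated at $0$. Hence
$$(M*Ef)(o)=\int\gamma'(\lambda)\tilde f(\lambda)\,\mathrm{pl}(\lambda)\,d\lambda$$
for a polynomial $\gamma'$ independent of $f$, which we may average over $W$.

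Let $E'$ have symbol $\gamma'$. The right side equals $E'f(o)$. Averaging over $K$ and translating by $G$ gives $M*Ef=E'f$ for all $f\in C_c^\infty(S)$.

We check that $E'\ne0$. Otherwise the nonzero invariant operator $E^T$ would annihilate $M(d(o,\cdot))$. The wave front set of this function would then lie in the characteristic set of $E^T$ [10, Theorem 8.3.1]. But the function is not smooth at $o$, and it is rotation invariant in normal coordinates. So its wave front set contains every nonzero covector at $o$, a contradiction.

Choose a radial $f$ with $E'f\ne0$, and apply (∗) with $\psi=Ef$. ∎

**Lemma 13.** *Let $R$ be odd and $S=S_1\times S_2$, where $S_1$ has rank one and even dimension. Suppose that either $S_2$ is a point, or $S_2$ has even multiplicities and its half-sum of positive roots $\rho_2$ satisfies $|\rho_2|<\xi$. Then $\sigma=0$.*

*Proof.* If $S_2$ is a point, then $\ell$ is even. So $M$ is a nonconstant function of the form $(\text{polynomial})\cdot e^{-\xi r}$. Apply Lemma 7(2), with a polynomial $P$ that also satisfies $P(0)=0$, and then (∗).

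Otherwise, integrate $\int M(d(x,y))\,d\sigma(y)=0$ against a spherical function $\varphi_\lambda(x_2)$ of $S_2$. By (S3),
$$\int h_\lambda(d(x_1,y_1))\,\varphi_\lambda(y_2)\,d\sigma(y)=0,\qquad h_\lambda(r)=\int_{S_2}M\big(\sqrt{r^2+d(o,x)^2}\big)\varphi_\lambda(x)\,dx .$$

Take $\lambda$ real and small with $\mathrm{pl}(\lambda)\ne0$. Then $h_\lambda(0)\ne0$. By (S5), $J\varphi_\lambda$ is a finite sum of exponentials $e^{\langle z,v\rangle}$. Each exponential that occurs is a linear combination of translates of this sum, so the bound in (S3) gives $|\operatorname{Re}z|\le|\rho_2|<\xi$.

By (1), $h_\lambda$ is a combination of the functions $F_{R/2}(\xi^2-\langle z,z\rangle,\cdot)$. Since $R$ is odd, (2) shows that $h_\lambda$ is a combination of functions $r^je^{-\eta r}$ with $\operatorname{Re}\eta>0$. It is nonzero and tends to $0$, so it is nonconstant.

Lemma 7(2) and (S2) now show that the image of $\varphi_\lambda(y_2)\sigma$ on $S_1$ vanishes. This holds for a nonempty open set of $\lambda$. So $\hat\sigma$ vanishes on a nonempty open set, and $\sigma=0$. ∎

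*Proof of Proposition 6.* By Lemma 11, we may assume $\xi\le|\rho|$. If $R$ is even, apply Lemma 10 with $I=\emptyset$. If $R$ is odd and no simple root is odd, apply Lemma 12.

Otherwise $R$ is odd and some simple root is odd. Among the odd simple roots, choose $\alpha$ making the largest angle with $\rho$, and put $I=\{\alpha\}$. If $\xi<2|\rho_I|$, apply Lemma 10.

It remains to treat $2|\rho_I|\le\xi\le|\rho|$. Since $|\rho_I|=|\rho|\sin\angle(\rho,\alpha)$, we have $\angle(\rho,\alpha)\le30^\circ$. Any other simple root $\alpha'$ satisfies $\angle(\rho,\alpha')<90^\circ$, so $\angle(\alpha,\alpha')<120^\circ$. Two simple roots at such an angle are orthogonal. Then $\angle(\rho,\alpha')\ge60^\circ$, so $\alpha'$ is not odd, by the choice of $\alpha$.

Hence $S=S_I\times S_2$, where $S_2$ is a point or has even multiplicities. In the latter case $\rho_2=\rho_I$ and $\xi\ge2|\rho_2|>|\rho_2|$. Lemma 13 completes the proof. ∎

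## Appendix C: Proof of Consistency

*Proof of Theorem 4.* **The population operator.** Let $\mu$ be the law of $X$. Put $\bar\mu=(\mu+\pi_{\mathcal X})/2$, $a(x)=\int d(x,\cdot)\,d\bar\mu$, and
$$k(x,x')=-d(x,x')+a(x)+a(x')-\int a\,d\bar\mu .$$
As in [14], the triangle inequality gives $|d(x,x')-a(x')|\le a(x)$. Averaging over $x'$ gives $|a(x)-\int a\,d\bar\mu|\le a(x)$. Hence $|k(x,x')|\le2\min(a(x),a(x'))$. So $k\in L^2(\bar\mu\otimes\bar\mu)$, and $k(x,x)$ is integrable.

The integral operator $\mathcal K$ with kernel $k$ is self-adjoint and Hilbert–Schmidt on $L^2(\bar\mu)$, and it annihilates constants. Suppose $\mathcal Kf=0$ and $\int f\,d\bar\mu=0$. The function $\mathcal Kf(x)=\mathcal Kf(o)-U_{f\bar\mu}(x)$ is defined everywhere and is continuous. Since $\bar\mu$ has full support, it vanishes everywhere, and nondegeneracy gives $f=0$.

Thus the eigenfunctions $e_i$ with eigenvalues $\lambda_i\ne0$, together with the constant $1$, form an orthonormal basis of $L^2(\bar\mu)$. Define $e'_j$ and $\lambda'_j$ for $\mathcal Y$ in the same way, and set
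$$T=\sum_{i,j}|\lambda_i|\,|\lambda'_j|\,\operatorname{Cov}\big(e_i(X),e'_j(Y)\big)^2 .$$
Since $\mu\le2\bar\mu$, every indicator function is an $L^2(\mu)$ limit of combinations of $1$ and the $e_i$. The same holds on $\mathcal Y$. So $T=0$ if and only if $X$ and $Y$ are independent.

**Convergence.** Let $k_L=\sum_{i\le L}\lambda_ie_i\otimes e_i$ and $\epsilon_L=\|k-k_L\|_{L^2}$, so that $\epsilon_L\to0$. List the data and landmarks as $W_1,\dots,W_{2n}$. Then $-C_{2n}DC_{2n}=C_{2n}\big(k(W_u,W_v)\big)C_{2n}$. Almost surely,
$$\frac1{4n^2}\sum_{u,v}(k-k_L)(W_u,W_v)^2\to\epsilon_L^2 .\tag{6}$$
The terms with $u\ne v$ are handled by the strong law for U-statistics, applied to the i.i.d. pairs $(X_i,Z_i)$. The diagonal terms have a finite moment of order $1/2$, so their sum is $o(n^2)$ by the Marcinkiewicz–Zygmund law.

For symmetric matrices $P,P'$ with eigenpairs $(p_i,u_i)$ and $(p'_j,u'_j)$,
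$$\big\||P|-|P'|\big\|_F^2=\sum_{i,j}(|p_i|-|p'_j|)^2\langle u_i,u'_j\rangle^2\le\|P-P'\|_F^2 .\tag{7}$$

The centered matrix of $k_L$ is $2n\,E\Lambda E^T$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_L)$ and $E=(2n)^{-1/2}C_{2n}\big(e_i(W_u)\big)_{u,i}$. Almost surely $E^TE\to I$. Replacing $E$ by its orthonormal polar factor and using (7) gives
$$\big\||E\Lambda E^T|-E|\Lambda|E^T\big\|_F\to0 .$$

Let $A_L=C_n\big(\sum_{i\le L}|\lambda_i|e_i(X_u)e_i(X_v)\big)_{u,v}C_n$. Taking a block and centering do not increase the Frobenius norm. So (6) and (7) give
$$\limsup_n\ \|A-A_L\|_F/n\le2\epsilon_L .\tag{8}$$
Also, the upper limits of $\|A\|_F/n$ and $\|A_L\|_F/n$ are at most $2\|k\|_{L^2}$. The same statements hold for $B$ and the analogous $B_L$.

The quantity $\operatorname{tr}(A_LB_L)/n^2$ is the partial sum of $T$ over $i,j\le L$, with empirical covariances in place of the true ones. Letting $n\to\infty$ and then $L\to\infty$ shows that $T<\infty$ and that $T_n\to T$ almost surely.

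**The permutation test.** Under independence, $(A,\Pi B\Pi^T)$ has the same law as $(A,B)$ for every $\Pi$. So $p_n$ is a valid p-value.

Under dependence, $T>0$. Both $A$ and $B$ are positive semidefinite, so every permuted statistic is nonnegative. The average of $\Pi B\Pi^T$ over all $\Pi$ is $\frac{\operatorname{tr}B}{n-1}C_n$. Markov's inequality therefore gives
$$p_n\le\frac{\operatorname{tr}A\ \operatorname{tr}B}{(n-1)\,n^2\,T_n}.$$
Now $\operatorname{tr}A\le\operatorname{tr}A_L+\sqrt n\,\|A-A_L\|_F$, and $\operatorname{tr}A_L=O(n)$ for fixed $L$. By (8), $\operatorname{tr}A=o(n^{3/2})$ almost surely, and likewise $\operatorname{tr}B=o(n^{3/2})$. Hence $p_n\to0$. ∎
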